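# Simultaneous Indexation of Uncertain Linear Inequality Systems and Tree-Like Parameter Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** An uncertain linear inequality system in $n$ variables is described by a nonempty closed subset of $\mathbb R^{n+1}$, and it is indexed by any function having this set as its range. Known strategies turn Hausdorff distances into Chebyshev distances for one pair of sets, or for all pairs containing a nominal set. We determine the metric spaces $M$ over which every Lipschitz family of closed (possibly nonconvex and unbounded) sets admits a Lipschitz indexation with a common index set. They are exactly the spaces with a bi-Lipschitz embedding into an $\mathbb R$-tree. For every $n$ and every norm, the optimal indexation constant $L$ and the optimal embedding distortion $D$ satisfy $L/8\le D\le 2000L^3$. For complete $M$, we show that $L=1$ if and only if $M$ is a subset of an $\mathbb R$-tree containing the median of any three of its points.

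## 1 Introduction

Let $(M,d)$ be a nonempty metric space, the *parameter space*, and attach to each $p\in M$ an *uncertain linear inequality system*

$$\left\{a^\top x\le b,\ \binom ab\in U_p\right\}\tag{1}$$

in the variable $x\in\mathbb R^n$, $n\ge1$. Each *uncertainty set* $U_p\subset\mathbb R^{n+1}$ is nonempty and closed. The family $(U_p)_{p\in M}$ is called *nonexpansive* if $d_H(U_p,U_q)\le d(p,q)$ for all $p,q$, where $d_H$ is the Hausdorff distance. Any Lipschitz family becomes nonexpansive after rescaling.

An *indexation* of the family consists of one set $T$ and functions $\sigma_p:T\to\mathbb R^{n+1}$ such that the range of $\sigma_p$ is $U_p$. We call it an *$L$-indexation* if

$$d_\infty(\sigma_p,\sigma_q):=\sup_{t\in T}\|\sigma_p(t)-\sigma_q(t)\|\le L\,d(p,q)\quad\text{for all }p,q\in M.\tag{2}$$

Such an indexation places the whole family (1) in the classical framework of systems with a fixed index set, and any member can then serve as the nominal system.

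Cánovas, Henrion, López and Parra [6] used indexations to transfer calmness constants from that framework to uncertain systems. Two of their strategies are exact. The *pairwise strategy*, inspired by Chan and Mar [7], gives $d_\infty=d_H$ for one pair of sets. The *$U_0$-based strategy* gives this equality for every pair containing a nominal set $U_0$. Later, Beer, Cánovas, López and Parra [4, Lemma 3.1] indexed three sets at once, preserving one distance and bounding the other two by three times their maximum.

The two exact strategies work on an edge and on a star. This suggests the question studied here: *over which parameter spaces can every nonexpansive family be indexed with a bounded loss, or with no loss at all?* Accordingly, we define the *indexation constant*

$$\operatorname{ind}(M):=\inf\{L\ge1\mid\text{every nonexpansive family over }M\text{ has an }L\text{-indexation}\}.$$

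An $L$-indexation amounts to an $L$-Lipschitz selection through each point of the graph of $p\mapsto U_p$, so further antecedents come from selection theory. For convex values in finite dimension, the Steiner point yields Lipschitz selections over any metric space [1, Chap. 9]; see also [11]. Convexifying $U_p$, however, adds constraints to (1). For nonconvex compact values, Lipschitz selections exist over intervals, by Hermes [13], and over arbitrary subsets of the line [9]. They may fail to exist for multidimensional parameters or Hölder families (see [9] and its references). To our knowledge, the parameter spaces for which they always exist have not been characterized.

Our main result, Theorem 5.2, compares $\operatorname{ind}(M)$ with the optimal distortion $\operatorname{td}(M)$ of an embedding of $M$ into an $\mathbb R$-tree:

$$\tfrac18\operatorname{ind}(M)\le\operatorname{td}(M)\le2000\operatorname{ind}(M)^3 .\tag{3}$$

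No assumption is made on $M$. Moreover, both quantities are finite as soon as each nonexpansive family, bounded or not, has an $L$-indexation for some $L$ depending on the family.

The paper is arranged as follows. Section 3 proves the left inequality in (3), which follows quickly from successive projections and a theorem of Gupta [12]. The substance lies in the right inequality, where a tree has to be recovered from the mere existence of selections. Section 4 derives a metric inequality from families with a single uncertain coefficient, and Sect. 5 builds a tree from that inequality. Section 6 identifies the complete spaces with $\operatorname{ind}(M)=1$, and so describes how far the exact strategies of [6] can be extended.

## 2 Preliminaries

The norm of $\mathbb R^{n+1}$ is arbitrary; in particular, it may be the norm $\max\{\|a\|_*,|b|\}$ of [6]. We write $[\alpha]_+=\max\{\alpha,0\}$, and $B(z,r)$ is the open ball in $M$. For subsets of $M$, $\operatorname{dist}(C,C')$ is the infimum of the distances between their points. As usual, $\inf\emptyset=\infty$.

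### 2.1 Indexations and Selections

We use the formula (see [3, Lemma 1.5.1])

$$d_H(U,V)=\sup_u\,|\operatorname{dist}(u,U)-\operatorname{dist}(u,V)|.\tag{4}$$

A *selection* of $(U_p)$ is a function $f$ with $f(p)\in U_p$ for all $p$.

**Lemma 2.1** *For a family $(U_p)_{p\in M}$ and $L\ge1$, the following are equivalent:*

*(i) the family has an $L$-indexation;*

*(ii) for all $p_0\in M$ and $u_0\in U_{p_0}$, there is an $L$-Lipschitz selection with $f(p_0)=u_0$;*

*(iii) for all such $p_0,u_0$, every finite $F\subset M$ containing $p_0$ and every $L'>L$, the family $(U_p)_{p\in F}$ has an $L'$-Lipschitz selection with $f(p_0)=u_0$.*

*Proof* Under (i), take $f(p)=\sigma_p(t)$, where $\sigma_{p_0}(t)=u_0$; this gives (ii). Under (ii), let $T$ be the set of $L$-Lipschitz selections and put $\sigma_p(f)=f(p)$; this gives (i). Clearly (ii) implies (iii).

Assume (iii). The sets $\{u\in U_p\mid\|u-u_0\|\le(L+1)d(p,p_0)\}$ are nonempty and compact, so their product over $p\in M$ is compact. For finite $F\ni p_0$ and $L<L'\le L+1$, the elements of the product that are $L'$-Lipschitz on $F$ form a nonempty closed set. These sets have the finite intersection property, and any common element satisfies (ii). □

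In particular, the infimum defining $\operatorname{ind}(M)$ is attained when it is finite.

Fix $\bar a\in\mathbb R^n$ with $\|\binom{\bar a}0\|=1$. The isometry $s\mapsto\binom{s\bar a}{1}$ identifies a nonempty closed set $S\subset\mathbb R$ with the consistent system $\{s\,\bar a^\top x\le1,\ s\in S\}$. In this way, families of closed subsets of $\mathbb R$ are particular cases of (1).

### 2.2 Tree Metrics

An *$\mathbb R$-tree* is a metric space in which any two points $y,z$ are joined by a unique arc $[y,z]$, and this arc is isometric to an interval. The three arcs determined by three points have exactly one common point, their *median*. The union of the arcs between the points of a finite set is a finite weighted tree, whose vertices are these points and their medians.

A metric $\rho$ is a *tree metric* if all quadruples satisfy

$$\rho(y_1,y_2)+\rho(y_3,y_4)\le\max\{\rho(y_1,y_3)+\rho(y_2,y_4),\ \rho(y_1,y_4)+\rho(y_2,y_3)\}.\tag{5}$$

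This holds if and only if the space is isometric to a subset of an $\mathbb R$-tree [5, 10]. The *tree distortion* of $M$ is

$$\operatorname{td}(M):=\inf\{D\ge1\mid d\le\rho\le Dd\text{ for some tree metric }\rho\text{ on }M\}.$$

We need Gupta's theorem [12]: *if $F$ is a set of vertices of a finite weighted tree with path metric $\rho$, then some weighted tree with vertex set exactly $F$ has a path metric $\rho^*$ satisfying $\rho\le\rho^*\le8\rho$ on $F$.*

A *spanning tree* of a finite set $F\subset M$ is a tree $\mathscr T$ with vertex set $F$ in which each edge $pq$ has length $d(p,q)$. Its path metric satisfies $d_{\mathscr T}\ge d$. We say that $\mathscr T$ has *stretch at most $L$* if $d_{\mathscr T}\le Ld$.

## 3 Indexation via a Tree Strategy

We first show that a cycle of parameters forces a loss.

*Example 3.1* Let $M=\mathbb Z/k\mathbb Z$, $k\ge3$, with the metric of a cycle with unit edges, and let $S_j=j+k\mathbb Z$. Then $d_H(S_i,S_j)=d(i,j)$. The $k$ increments of a selection around the cycle are congruent to $1$ modulo $k$ and add up to zero, so one of them is at most $1-k$. Hence $\operatorname{ind}(M)\ge k-1$. In particular, the pairwise strategy has no exact analogue for three sets.

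Along a tree, on the other hand, one can project from each set onto the next, as the strategies of [6] do along an edge and a star.

**Theorem 3.1** *Let $L\ge1$. If every finite subset of $M$ lies in a finite subset having a spanning tree of stretch at most $L$, then $\operatorname{ind}(M)\le L$. Consequently, $\operatorname{ind}(M)\le8\operatorname{td}(M)$ for every $M$.*

*Proof* Let $(U_p)$ be nonexpansive, let $u_0\in U_{p_0}$, and let $\mathscr T$ be a spanning tree of stretch at most $L$ of a finite set containing $p_0$. Root it at $p_0$ and put $f(p_0)=u_0$. Whenever $q$ is a child of $p$, let $f(q)$ be a point of $U_q$ nearest to $f(p)$. Then

$$\|f(q)-f(p)\|\le d_H(U_p,U_q)\le d(p,q).$$

Thus $f$ is nonexpansive for $d_{\mathscr T}$, and so $L$-Lipschitz for $d$. Lemma 2.1 gives the first assertion.

Now let $\rho$ be a tree metric with $d\le\rho\le Dd$, and let $F\subset M$ be finite. Each edge $pq$ of Gupta's tree on $F$ has weight $\rho^*(p,q)\ge d(p,q)$. Lowering these weights to $d(p,q)$ gives a spanning tree with $d_{\mathscr T}\le\rho^*\le8Dd$. □

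## 4 Moving Gaps and the Chain Inequality

A *chain* from $z_0$ to $z_k$ is a finite sequence $\gamma=(z_0,\dots,z_k)$ in $M$, with $k\ge0$. The pairs $(z_i,z_{i+1})$ are its *steps*. For $L\ge1$, its *$L$-shadow* is

$$\bigcup_{0\le i<k}B\big(z_i,\,3L\,d(z_i,z_{i+1})\big),$$

which is empty when $k=0$.

We say that $M$ satisfies the *$L$-chain inequality* if the following holds. Let $\gamma_1,\dots,\gamma_m$ be chains with pairwise disjoint $L$-shadows, where $\gamma_j$ goes from $p_j$ to $q_j$, and let $y\in M$ lie in none of these shadows. Then, with $q_0=p_{m+1}=y$,

$$\sum_{j=1}^m d(p_j,q_j)\le2L\sum_{j=0}^m d(q_j,p_{j+1}).\tag{6}$$

To relate (6) to indexations, we remove from $\mathbb R$ an interval that moves upwards as the parameter travels along a chain. The interval is too wide to be crossed in one step, so it pushes any Lipschitz selection lying above it.

**Lemma 4.1** *Suppose that the $L$-chain inequality fails. Then there are $R>0$, $y\in M$ and a nonexpansive family $(S_z)_{z\in M}$ of closed subsets of $\mathbb R$ such that $S_y=\mathbb R$, $\mathbb R\setminus S_z\subset(-R,R)$ for all $z$, and no $L$-Lipschitz selection satisfies $f(y)=0$.*

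*Proof* Take $\gamma_1,\dots,\gamma_m$ and $y$ violating (6). Put

$$\tau_1=-Ld(y,p_1),\qquad\tau_{j+1}=\tau_j+\tfrac12d(p_j,q_j)-Ld(q_j,p_{j+1})\quad(1\le j\le m).$$

The failure of (6) means that $\tau_{m+1}>0$. For $\gamma_j=(z_0,\dots,z_k)$, define

$$c_j(z)=\tau_j+\tfrac12d(p_j,z),\qquad w_j(z)=\tfrac12\max_{0\le i<k}\big[3Ld(z_i,z_{i+1})-d(z,z_i)\big]_+,$$

with $w_j=0$ if $k=0$. Both functions are $\frac12$-Lipschitz, and $w_j$ is positive exactly on the shadow of $\gamma_j$. Let

$$S_z=\mathbb R\setminus\bigcup_{j=1}^m\big(c_j(z)-w_j(z),\ c_j(z)+w_j(z)\big).$$

For each $z$, at most one of these intervals is nonempty. Therefore

$$\operatorname{dist}(s,S_z)=\max_j\big[w_j(z)-|s-c_j(z)|\big]_+ .$$

This is a nonexpansive function of $z$, so the family is nonexpansive by (4). We have $S_y=\mathbb R$, and $R$ exists because the shadows are bounded.

Suppose that $f$ is an $L$-Lipschitz selection with $f(y)=0$. Let $(z,z')$ be a step of $\gamma_j$, of length $\ell$, and assume $f(z)\ge c_j(z)$. Since $f(z)\in S_z$, in fact

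$$f(z)\ge c_j(z)+w_j(z)\ge c_j(z)+\tfrac32L\ell .$$

Hence $f(z')\ge c_j(z)+\frac12L\ell\ge c_j(z')$. So the inequality $f\ge c_j$ propagates along $\gamma_j$, and $f(p_j)\ge\tau_j$ implies

$$f(p_{j+1})\ge c_j(q_j)-Ld(q_j,p_{j+1})=\tau_{j+1}.$$

As $f(p_1)\ge\tau_1$, we reach the contradiction $0=f(y)\ge\tau_{m+1}>0$. □

**Theorem 4.1** *(i) If $L=\operatorname{ind}(M)$ is finite, then $M$ satisfies the $L$-chain inequality.*

*(ii) If every nonexpansive family over $M$ has an $L$-indexation for some $L$ depending on the family, then $M$ satisfies the $k$-chain inequality for some integer $k\ge1$.*

*Proof* Part (i) follows from Lemmas 2.1 and 4.1.

For (ii), suppose that the $k$-chain inequality fails for every $k$, and let $R_k$, $y_k$ and $(S^k_z)$ be given by Lemma 4.1. Choose $t_k\in\mathbb R$ so that the intervals $[t_k-R_k,t_k+R_k]$ are pairwise disjoint, and set $S_z=\bigcap_k(t_k+S_z^k)$. These sets are nonempty and closed, and

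$$\operatorname{dist}(s,S_z)=\sup_k\operatorname{dist}(s-t_k,S_z^k).$$

Thus $(S_z)$ is nonexpansive, so it has a $k$-indexation for some $k$. Since $t_k\in S_{y_k}$, there is a $k$-Lipschitz selection $f$ with $f(y_k)=t_k$. Then $f-t_k$ is a $k$-Lipschitz selection of $(S^k_z)$ vanishing at $y_k$, which is impossible. □

## 5 From the Chain Inequality to a Tree

In Sects. 5.1 and 5.2, $M$ satisfies the $L$-chain inequality, $F\subset M$ is finite and nonempty, and

$$\varepsilon:=\frac1{90L^2}.$$

Building a tree from the components that remain after deleting the surroundings of a root is a familiar idea for graphs and geodesic spaces [8, 14]; see also [2] for weighted metrics. Here connectivity is measured at a scale that varies from point to point, and each new root is located by a stopping rule adapted to (6).

### 5.1 The Construction

Given $\delta:F\to[0,\infty)$, call a chain in $F$ *$\delta$-fine* if each step $(z,z')$ satisfies $d(z,z')\le\min\{\delta(z),\delta(z')\}$. Two points of a set $C\subset F$ belong to the same *$\delta$-component* of $C$ if they are joined by a $\delta$-fine chain in $C$.

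We construct a rooted tree $\mathscr T$ recursively. Each vertex $v$ carries a set $C_v\ni v$ and an $\varepsilon$-Lipschitz function $\delta_v:F\to[0,\infty)$ such that $C_v$ has a single $\delta_v$-component. The root is any point of $F$; it carries the set $F$ and the constant function $\operatorname{diam}F$.

Given a vertex $v$, put

$$\delta_v^+:=\min\{\delta_v,\ \varepsilon\,d(\cdot,v)\}.$$

For each $\delta_v^+$-component $C$ of $C_v\setminus\{v\}$, proceed as follows.

1. Take a $\delta_v$-fine chain in $C_v$ from $v$ to a point of $C$. Stop it at its first point $q$ satisfying
$$\operatorname{dist}(q,C)\le9L\,\delta_v(q).\tag{7}$$
2. Let $\hat v$ be a point of $C$ nearest to $q$. Make $\hat v$ a child of $v$, with $C_{\hat v}=C$ and $\delta_{\hat v}=\delta_v^+$.

The point $q$ exists because the last point of the chain satisfies (7). The process ends with a spanning tree $\mathscr T$ of $F$, in which $C_v$ consists of $v$ and its descendants.

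### 5.2 The Stretch

**Lemma 5.1** *If $y\in C_v$, then $d_{\mathscr T}(v,y)\le11L\,d(v,y)$.*

*Proof* Assume $y\ne v$, and let $v=p_1,\dots,p_{m+1}=y$ be the path in $\mathscr T$. Write $C_j=C_{p_j}$ and $\delta_j=\delta_{p_j}$; both sequences decrease with $j$. Let $\gamma_j$ be the stopped chain, from $p_j$ to $q_j$, that was used to choose $p_{j+1}$.

We first check that (6) applies. Let $(z,z')$ be a step of $\gamma_j$, and let $z''\in C_{j+1}$. The chain was not stopped at $z$, so $d(z,z'')>9L\delta_j(z)$. Since $\delta_j$ is $\varepsilon$-Lipschitz,

$$3L\delta_j(z)+3L\delta_j(z'')\le6L\delta_j(z)+3L\varepsilon\,d(z,z'')\le d(z,z'').\tag{8}$$

The step $(z,z')$ contributes to the shadow of $\gamma_j$ a ball centered at $z$, of radius at most $3L\delta_j(z)$. For $k>j$, each ball of the shadow of $\gamma_k$ has a center $z''\in C_k\subset C_{j+1}$ and radius at most $3L\delta_k(z'')\le3L\delta_j(z'')$. By (8), the shadows are pairwise disjoint. Taking $z''=y$ shows that none of them contains $y$.

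Put $\Delta=d(v,y)$, $g_j=d(p_j,q_j)$ and $h_j=d(q_j,p_{j+1})$, and let $G=\sum_{j=1}^m g_j$ and $H=\sum_{j=1}^m h_j$. Then (6) reads

$$G\le2L(\Delta+H).\tag{9}$$

Next we bound $H$. By construction, $h_j=\operatorname{dist}(q_j,C_{j+1})\le9L\delta_j(q_j)$. For $j\ge2$ we have $\delta_j\le\varepsilon d(\cdot,p_{j-1})$, and hence

$$h_j\le\frac{g_{j-1}+h_{j-1}+g_j}{10L}.$$

For $j=1$ there are two cases. If $\gamma_1$ has no steps, then $h_1=\operatorname{dist}(v,C_2)\le\Delta$. Otherwise (7) fails at $v$, so $9L\delta_1(v)<\operatorname{dist}(v,C_2)\le\Delta$, and $h_1\le9L(\delta_1(v)+\varepsilon g_1)$. In both cases $h_1\le\Delta+g_1/(10L)$.

Adding these bounds and using (9),

$$H\le\Delta+\frac{2G+H}{10L}\le\Delta+\frac25(\Delta+H)+\frac H{10}.$$

Thus $H\le\frac{14}5\Delta$, and (9) gives $G\le\frac{38}5L\Delta$. Finally, $d_{\mathscr T}(v,y)\le G+H\le11L\Delta$. □

**Theorem 5.1** *If $M$ satisfies the $L$-chain inequality, then every nonempty finite subset of $M$ has a spanning tree of stretch at most $2000L^3$. Moreover, there is a tree metric $\rho$ on $M$ with $d\le\rho\le2000L^3d$.*

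*Proof* Let $y,z\in F$ be distinct. If one is an ancestor of the other, apply Lemma 5.1. Otherwise, let $v$ be their last common ancestor. They lie in different $\delta_v^+$-components of $C_v\setminus\{v\}$. Interchanging them if necessary, we get $d(y,z)>\delta_v^+(y)$.

Now $\delta_v^+(y)$ is the minimum of $\operatorname{diam}F$ and the numbers $\varepsilon d(y,v')$, where $v'$ runs over the path from the root to $v$. Since $d(y,z)\le\operatorname{diam}F$, some such $v'$ satisfies $d(y,v')<90L^2d(y,z)$. Both $y$ and $z$ belong to $C_{v'}$, so Lemma 5.1 yields

$$d_{\mathscr T}(y,z)\le11L\big(d(v',y)+d(v',z)\big)\le11L(180L^2+1)\,d(y,z)\le2000L^3d(y,z).$$

For the last assertion, consider the compact space

$$\prod_{(p,q)\in M\times M}\big[d(p,q),\ 2000L^3d(p,q)\big].$$

For each finite $F$, the elements that restrict to a tree metric on $F$ form a closed set, which is nonempty by the first part. These sets have the finite intersection property, and any common element is the required $\rho$. □

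### 5.3 The Characterization

**Theorem 5.2** *For any nonempty metric space $M$, any $n\ge1$ and any norm on $\mathbb R^{n+1}$, the following are equivalent:*

*(i) every nonexpansive family of nonempty closed sets over $M$ has an $L$-indexation for some $L$ depending on the family;*

*(ii) $\operatorname{ind}(M)<\infty$;*

*(iii) $M$ satisfies the $L$-chain inequality for some $L\ge1$;*

*(iv) $M$ has a bi-Lipschitz embedding into an $\mathbb R$-tree.*

*Moreover, $\frac18\operatorname{ind}(M)\le\operatorname{td}(M)\le2000\operatorname{ind}(M)^3$.*

*Proof* Theorem 4.1(ii) gives (i)⇒(iii), Theorem 5.1 gives (iii)⇒(iv), and Theorem 3.1 gives (iv)⇒(ii). The implication (ii)⇒(i) is trivial. The left estimate is in Theorem 3.1, and the right one combines Theorems 4.1(i) and 5.1. □

*Remark 5.1* (i) The estimates remain valid if $\operatorname{ind}(M)$ is defined with compact sets only. Indeed, in Lemma 4.1 one may replace $S_z$ with $S_z\cap[-R,R]$. This keeps the family nonexpansive, by (4), and creates no new selections.

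(ii) In contrast, condition (i) of Theorem 5.2 needs unbounded sets. Let $M=\mathbb R$ with $d(p,q)=\min\{|p-q|,1\}$. A nonexpansive family of compact sets over $M$ is uniformly bounded. By Theorem 3.1 it has a $1$-indexation for the usual metric, and this indexation is then Lipschitz for $d$. However, the nonexpansive family $S_p=p+\mathbb Z$ has only the continuous selections $p\mapsto p+k$, $k\in\mathbb Z$, and none is Lipschitz for $d$.

(iii) We do not know whether the exponent $3$ can be lowered.

## 6 Indexations Without Loss

We now determine when (2) can always be achieved with $L=1$. For a number $r>0$, an *$r$-chain* is a chain whose steps all have length strictly less than $r$. The *$r$-components* of $M$ are the classes of points joined by $r$-chains; they are open and closed. For $p,q$ in the same $r$-component, let $d_r(p,q)\ge d(p,q)$ be the infimum of the total lengths of the $r$-chains joining them.

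**Lemma 6.1** *Assume $\operatorname{ind}(M)=1$. Let $C_0,\dots,C_k$ be distinct $r$-components, and let $p_j,q_j\in C_j$. Then*

$$d(p_0,q_k)\ge\sum_{j=0}^kd_r(p_j,q_j)+\sum_{j=0}^{k-1}\big(2r-d(q_j,p_{j+1})\big).\tag{10}$$

*In particular, $d_r=d$ on each $r$-component.*

*Proof* Fix $\eta>0$. Define $\theta=\tau_j+d_r(p_j,\cdot)$ on $C_j$, where

$$\tau_0=0,\qquad\tau_{j+1}=\theta(q_j)+2r-d(q_j,p_{j+1})-\eta,$$

and let $\theta=0$ on the remaining components. Put $S_z=\mathbb R\setminus(\theta(z)-2r,\theta(z))$. If $d(z,z')<r$, then $|\theta(z)-\theta(z')|\le d(z,z')$. Therefore, for all $z,z'$,

$$d_H(S_z,S_{z'})\le\min\{r,|\theta(z)-\theta(z')|\}\le d(z,z').$$

So there is a nonexpansive selection $f$ with $f(p_0)=\theta(p_0)=0$.

If $f(z)\ge\theta(z)$ and $d(z,z')<r$, then $f(z')>\theta(z')-2r$, which forces $f(z')\ge\theta(z')$. Similarly, $f(q_j)\ge\theta(q_j)$ gives $f(p_{j+1})\ge\theta(p_{j+1})-2r+\eta$, which forces $f(p_{j+1})\ge\theta(p_{j+1})$. Thus $d(p_0,q_k)\ge f(q_k)\ge\theta(q_k)$. Letting $\eta\downarrow0$ proves (10). The last assertion is the case $k=0$. □

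Let $\Gamma_r$ be the graph whose vertices are the $r$-components, two of them being adjacent when $\operatorname{dist}(C,C')<4r/3$. If an edge $CC'$ lies on no cycle, its removal splits its connected component of $\Gamma_r$ in two. We call the corresponding subsets of $M$ the *side of $C$* and the *side of $C'$*.

**Lemma 6.2** *Assume that $M$ is complete and $\operatorname{ind}(M)=1$. Then $\Gamma_r$ is a forest. For each edge $CC'$ there are $p^*\in C$ and $q^*\in C'$ such that*

$$d(p,q)=d(p,p^*)+d(p^*,q^*)+d(q^*,q)\tag{11}$$

*for all $p$ on the side of $C$ and all $q$ on the side of $C'$.*

*Proof* Suppose that $C_0,\dots,C_k$, $k\ge2$, is a cycle. Choose $p_j,q_j\in C_j$ so that $d(p_0,q_k)$ and all $d(q_j,p_{j+1})$ are less than $4r/3$. Then (10) gives $4r/3>2kr/3$, a contradiction.

Fix an edge $CC'$ and let $r'=\operatorname{dist}(C,C')\in[r,4r/3)$. Every $(4r/3)$-chain from the side of $C$ to the side of $C'$ has a step in $C\times C'$. Hence $C$ and $C'$ lie in distinct $r'$-components. Applying (10) with $r'$ and $k=1$, we get

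$$d(p,q)+d(p',q')\ge d(p,p')+d(q,q')+2r'\qquad(p,p'\in C,\ q,q'\in C').\tag{12}$$

Take $(p_i,q_i)\in C\times C'$ with $d(p_i,q_i)\to r'$. By (12), both sequences are Cauchy. Their limits $p^*\in C$ and $q^*\in C'$ satisfy $d(p^*,q^*)=r'$. Now (12) with $(p',q')=(p^*,q^*)$, together with the triangle inequality, proves (11) on $C\times C'$.

For general $p,q$ on the two sides, every $(4r/3)$-chain from $p$ to $q$ has a step in $C\times C'$. By (11) for that step, its length is at least the right-hand side of (11). Since $d(p,q)=d_{4r/3}(p,q)$, the identity follows. □

**Theorem 6.1** *A nonempty complete metric space $M$ satisfies $\operatorname{ind}(M)=1$ if and only if it is isometric to a subset of an $\mathbb R$-tree that contains the median of any three of its points.*

*Proof* If $M$ is such a subset, then any finite subset together with its medians has a spanning tree of stretch $1$. Theorem 3.1 gives $\operatorname{ind}(M)=1$.

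Conversely, assume $\operatorname{ind}(M)=1$. Call $X\subset M$ *$\eta$-treelike* if two conditions hold. First, $d$ satisfies (5) on $X$ with $\eta$ added to the right-hand side. Second, for all $y_1,y_2,y_3\in X$ there is $\mu\in X$ with

$$\sum_id(y_i,\mu)\le\frac12\sum_{i<j}d(y_i,y_j)+\eta.\tag{13}$$

*Step 1. With $D=2000$, every $r$-component $C$ is $8Dr$-treelike.* By Theorems 4.1 and 5.1, $M$ can be placed in an $\mathbb R$-tree with metric $\rho$ so that $d\le\rho\le Dd$. Let $y,y'\in C$ and $v\in[y,y']$. The arcs spanned by the steps of any $r$-chain from $y$ to $y'$ cover $[y,y']$. Hence each such chain has a point within $\rho$-distance $Dr$ of $v$.

In particular, there is $\mu\in C$ with $\rho(\mu,v)\le Dr$. For any such $\mu$, each of these chains passes within $d$-distance $2Dr$ of $\mu$. Since $d_r=d$ on $C$,

$$d(y,\mu)+d(\mu,y')\le d(y,y')+4Dr.\tag{14}$$

For three points, let $v$ be their median and add the three instances of (14). This gives (13) with $\eta=6Dr$.

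Four points of an $\mathbb R$-tree can be labelled so that some $v$ lies on all the arcs $[y_i,y_j]$ with $i\le2<j$. Choose $\mu$ for this $v$, and put $\Sigma=\sum_id(y_i,\mu)$. The three sums in (5), computed with $d$, are at most $\Sigma$. By (14), two of them are at least $\Sigma-8Dr$. This completes Step 1.

*Step 2. If all $r$-components are $\eta$-treelike, so are all $(4r/3)$-components.* Suppose that $A$ and $A'$ are disjoint $\eta$-treelike sets, and that (11) holds on $A\times A'$ with $p^*\in A$ and $q^*\in A'$. We claim that $A\cup A'$ is $\eta$-treelike.

If a triple or quadruple has exactly one entry $q$ in $A'$, replace $q$ with $p^*$. Both sides of (5), and both sides of (13) for $\mu\in A$, decrease by $d(p^*,q)$. So the required inequality follows from the one in $A$. The case of exactly one entry in $A$ is symmetric. If a quadruple has two entries in each set, then by (11) two of the sums in (5) are equal and dominate the third. This proves the claim.

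Any four points of a $(4r/3)$-component lie in the union of a finite subtree of $\Gamma_r$. Such a subtree is built by attaching one leaf at a time, so Lemma 6.2 and the claim complete Step 2.

*Step 3.* Fix $r>0$. By induction, all $(4/3)^kr$-components are $8Dr$-treelike, and any four points lie in one of them when $k$ is large. As $r$ is arbitrary, $M$ is $\eta$-treelike for every $\eta>0$.

Hence $d$ is a tree metric, and we may regard $M$ as an isometric subset of an $\mathbb R$-tree. If $v$ is the median of $y_1,y_2,y_3\in M$, then for every $\mu$ it lies on at least two of the arcs $[y_i,\mu]$. Therefore

$$\sum_id(y_i,\mu)\ge\sum_id(y_i,v)+d(\mu,v)=\frac12\sum_{i<j}d(y_i,y_j)+d(\mu,v).$$

By (13), $\operatorname{dist}(v,M)=0$, and completeness gives $v\in M$. □

*Remark 6.1* (i) The two exact strategies of [6] correspond to the simplest spaces in Theorem 6.1. The pairwise strategy is the case of two points. The $U_0$-based strategy is the case of a star containing its center, with $d(U,V)=d_H(U,U_0)+d_H(U_0,V)$ for distinct sets at finite distance from $U_0$.

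(ii) The center cannot be omitted. The three leaves of a star with unit edges form a tree metric space, but this is the case $k=3$ of Example 3.1. More generally, by Theorem 6.1, a finite space has indexation constant $1$ exactly when it is the full vertex set of a weighted tree.
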